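# How Private Can a Voting Rule Be? Trading the Privacy of the Tally for the Privacy of the Winner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lu, Xia and Zikas proposed comparing voting rules by their exact distributional differential privacy. With $n$ uniformly random votes, they proved that the winner of many common rules leaks $\Theta(1/\sqrt n)$ about a vote. The comparison therefore rests on the hidden constant, which they estimated for three candidates. We ask how small this constant can be with $m$ candidates, and what a small constant costs.

The cost is the privacy of the tally. Suppose that a fair, monotone rule satisfying participation is computed from a tally that leaks $\tau/\sqrt n$. We prove that its winner leaks $\Omega(\sqrt{\log\tau}/(\tau\sqrt n))$, with an absolute constant, and that this order is attained. One of our rules has these properties and a leakage constant of $2^{-m/2+o(m)}$, exponentially below that of plurality. Under participation alone, the modal ranking rule has constant about $\sqrt{2\ln (m!)/m!}$ and is optimal within a factor $O(m)$. For monotone Condorcet-consistent rules, we show that the optimal constant is $(1+o(1))\sqrt{24\pi}\,\ln m/m$. A noiseless rule attains it, and randomization does not improve it.

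## 1 Introduction

An election authority usually adds the ballots into a *tally*, such as a vector of scores, and reads the *winner* off that tally. If only the winner is published, the choice of rule decides how much an observer learns about a vote. Which rule should a privacy-minded authority choose? Is plurality, which ignores almost all of the ballot, close to the best possible? And what is at risk if the tally is later disclosed?

Liu, Lu, Xia and Zikas [11] made such questions precise through an exact version of distributional differential privacy (DDP) [1]. Under uniformly random votes, they proved that the histogram and the winners of many monotone rules all leak $\Theta(1/\sqrt n)$. They then ranked five rules numerically for three candidates, and read the ranking as evidence that using less of the ballot is more private. They also noticed a reversal: the single transferable vote (STV) has a more private winner than Borda, but a less private tally.

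We show that a tension of this kind is unavoidable in a broad class of rules. A very private winner can only come from a very revealing tally. Conversely, rules that use much more of the ballot than plurality can have far more private winners.

### 1.1 Contributions

We call $\kappa$ the *leakage constant* of a mechanism if it leaks $(\kappa+o(1))/\sqrt n$ as $n\to\infty$ with $m$ fixed. A rule is *fair* if every candidate wins with probability tending to $1/m$. It satisfies *participation* if no voter ever gains by abstaining.

**Theorem 1 (Informal, see Theorem 4 and Corollary 1).** *Let a fair, monotone rule satisfying participation be computed from a tally with leakage constant at most $\tau$, where $\tau\ge1$. Then the winner has leakage constant at least $\sqrt{1+\ln\tau}/(56\tau)$. If the tally consists of $K$ counters and treats the candidates symmetrically, the constant is at least $\frac1{80}\sqrt{\ln K/K}$. Without monotonicity, both bounds lose a factor $O(m)$.*

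Next we give rules that meet these bounds.

**Theorem 2 (Informal, see Theorems 5 and 6).** *For $K=\binom mk$, the order $\sqrt{\ln K/K}$ is attained by a fair, monotone rule satisfying participation. It is attained within an absolute constant if $k\le\sqrt m$, and within $O(\log m)$ if $k\le m/2$. Among all fair rules satisfying participation, modal ranking is the most private within a factor $29m$.*

For $m\ge4$, Condorcet-consistent rules violate participation [15], so they need a different argument. Here we also find the leading constant.

**Theorem 3 (Informal, see Theorem 7).** *The least leakage constant of a monotone Condorcet-consistent rule is $(1+o(1))\sqrt{24\pi}\,\ln m/m$, whether or not randomization is allowed.*

Plurality has constant $(1+o(1))\sqrt{2\ln m/m}$. For large $m$, one can thus elect every Condorcet winner and still be more private than plurality.

Our bounds take $n\to\infty$ first and concern uniformly random votes. The constructions mark the limits of the privacy measure and are not proposals for practical elections. We leave open the factors $\log m$ and $m$ in Theorem 2. We also do not know whether a neutral monotone rule can improve on the exponential rate $2^{-m/2}$.

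### 1.2 Organization

Section 2 fixes notation and Section 3 proves the trade-off. Sections 4 and 5 treat rules with participation and Condorcet rules, and Section 6 gives values for three candidates. Appendix A discusses related work and the origin of our tools. Appendices B–D contain the remaining proofs.

## 2 Preliminaries and Notation

There are $m\ge3$ candidates, and $\mathcal L$ is the set of the $d=m!$ linear orders on them. For $V\in\mathcal L$, let $V(a)$ be the position of candidate $a$, let $\mathrm{Top}_k(V)$ be the set of the first $k$ candidates, and let $\bar V$ be the reversed order. The database $X=(X_1,\dots,X_n)$ consists of independent uniform votes. The *leakage* of a mechanism $\mathbf M$ is

$$\delta_n(\mathbf M)=\max_{i,V,W,\mathcal S}\big[\Pr(\mathbf M(X)\in\mathcal S\mid X_i=V)-\Pr(\mathbf M(X)\in\mathcal S\mid X_i=W)\big].$$

This is the exact DDP parameter of [11, Equation (1)], for $\epsilon=0$ and no auxiliary information. We write $\underline\kappa(\mathbf M)=\liminf_n\sqrt n\,\delta_n(\mathbf M)$, and $\kappa(\mathbf M)$ when the limit exists.

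A *rule* $r$ maps each nonempty profile (histogram of votes) to one winner. Rules are thus deterministic and anonymous. Let $f_a$ be the indicator that $a$ wins.

**Definition 1 (Axioms).** A rule is *monotone* if raising the winner in one vote, with the order of the others unchanged, keeps it the winner. It satisfies *participation* if $V$ ranks $r(P+V)$ at least as high as $r(P)$, for all $P$ and $V$. It is *Condorcet-consistent* if it elects any candidate who beats every other by a strict majority.

Put $\beta(r)=\liminf_n\sum_a\operatorname{Var}f_a(X)$. A fair rule has $\beta=1-1/m\ge1/2$.

**Definition 2 (Tally).** A *tally with $K$ counters* is a map $S:\mathcal L\to\mathbb Z^K$. As a mechanism it outputs $S(X)=\sum_iS(X_i)$. It is *symmetric* if renaming the candidates permutes its counters. A rule is *computed from* $S$ if, for each $n$, $r(X)$ is a function of $S(X)$.

Every rule is computed from the histogram, a symmetric tally with $d$ counters.

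Equip $\mathcal L$ with the uniform measure. Let $\mathcal E\subseteq L^2(\mathcal L)$ be the span of the centered coordinates of $S$, and let $q_V$ be the projection of $d\,1_{\{V\}}$ onto $\mathcal E$.

**Lemma 1 (Leakage of a tally).** *We have $\kappa(S)=\max_{V,W}\|q_V-q_W\|_2/\sqrt{2\pi}$. If $S$ is symmetric, then $\|q_V\|_2^2=\dim\mathcal E$, so $\kappa(S)\le\sqrt{2K/\pi}$. If $S$ counts the votes in each of $D\ge 2$ equally large classes partitioning $\mathcal L$, then $\kappa(S)=\sqrt{D/\pi}$.*

Call a rule *conical* if it depends only on the signs of finitely many nonzero linear forms of the histogram, each vanishing on the all-ones vector. In the language of [11], such a rule is a generalized scoring rule with canceling-out. It extends through these signs to almost every point of $\mathbb R^{\mathcal L}$. It is *neutral up to ties* if this extension commutes with renaming the candidates, and in that case it is fair.

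Let $G$ be a standard Gaussian vector in $\mathbb R^{\mathcal L}$, and put $c[F](V)=\sqrt d\,\mathbb E[F(G)G_V]$.

**Lemma 2 (Leakage of a conical rule).** *For a conical rule,*
$$\kappa(r)=\max_{V,W}\tfrac12\sum_a\big|c[f_a](V)-c[f_a](W)\big|.$$
*Suppose $r$ uses only the counts of $D$ equally large classes. Let $\xi_T$ be $\sqrt{D/d}$ times the sum of $G_V$ over class $T$. Then $\xi$ is standard Gaussian, and $c[f_a](V)=\sqrt D\,\mathbb E[f_a\xi_T]$ for $V$ in class $T$.*

Both lemmas are proved in Appendix B.

## 3 The Trade-off Between Winner and Tally

**Theorem 4 (Winner–tally trade-off).** *Let $r$ satisfy participation and be computed from $S$, and let $\tau\ge\max(1,\kappa(S))$. Put $A=4$ if $r$ is monotone, and $A=m-1$ otherwise. Then*
$$\underline\kappa(r)\ \ge\ \frac{\beta(r)}{7A}\cdot\frac{\sqrt{1+\ln\tau}}{\tau}.$$

The idea is to reveal the votes one at a time. If the tally is private, each vote moves the winning probabilities only slightly. These moves must still add up to the variance of the outcome, which forces voters to be pivotal often. The axioms then make pivotal votes visible to the observer. We begin with this last step.

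Let $P$ consist of $n-1\ge1$ uniform votes, and put $\Delta_a^{VW}=f_a(P+V)-f_a(P+W)$.

**Lemma 3 (Pivotal votes leak).** *Let $r$ satisfy participation, and let $\delta=\delta_n(r)$.*

1. *For all $a,V,W$, we have $\mathbb E|\Delta_a^{VW}|\le4\delta$.*
2. *For independent uniform $V,W$, we have $\Pr(r(P+V)\ne r(P+W))\le A\delta$.*

*Proof.* Let $g_k(V)=\Pr\big(r(P)\notin\mathrm{Top}_k(V),\ r(P+V)\in\mathrm{Top}_k(V)\big)$. By participation, adding $V$ never moves the winner out of $\mathrm{Top}_k(V)$, and adding $\bar V$ never moves it in. Hence
$$g_k(V)+g_{m-k}(\bar V)=\Pr\big(r(P+V)\in\mathrm{Top}_k(V)\big)-\Pr\big(r(P+\bar V)\in\mathrm{Top}_k(V)\big)\le\delta.\tag{1}$$
If $V(a)=j$, then $\mathbb E|f_a(P+V)-f_a(P)|\le g_j(V)+g_{j-1}(V)\le2\delta$. This gives part 1.

Let $\mathrm{gain}=V(r(P))-V(r(P+V))\ge0$, and let $p=\Pr(\mathrm{gain}>0)$ for uniform $V$. The probability in part 2 is at most $2p$. Summing (1) over $1\le k<m$ and averaging over $V$ gives
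$$2\,\mathbb E[\mathrm{gain}]\le(m-1)\delta.\tag{2}$$
Since $p\le\mathbb E[\mathrm{gain}]$, part 2 holds with $A=m-1$.

Now let $r$ be monotone. Fix $P$, put $b=r(P)$, and let $\mathcal P=\{V:r(P+V)\ne b\}$.

Fix $a\ne b$ and the order of the candidates other than $a$. The positions of $a$ at which $r(P+V)=a$ form a segment $\{1,\dots,t\}$. By participation, all these votes rank $a$ above $b$, so they share one value $V(b)=j\ge t+1$. Their average gain is $j-(t+1)/2\ge j/2$. The nonempty segments partition $\mathcal P$, so $\sum_{\mathcal P}\mathrm{gain}\ge\frac12\sum_{\mathcal P}V(b)$.

Next fix the order of the candidates other than $b$. The positions at which $b$ loses form a final segment of $\{1,\dots,m\}$. Hence $\sum_{\mathcal P}V(b)\ge|\mathcal P|(m+1)/2$.

Together these give $\mathbb E[\mathrm{gain}]\ge p(m+1)/4$, and (2) yields $2p\le4\delta$. □

The logarithm in Theorem 4 comes from the next lemma, proved in Appendix C.

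**Lemma 4 (Rare symmetric events).** *Fix $\Lambda>0$. Let $u:\mathcal L^N\to[0,1]$ be invariant under permuting its arguments, with $\mathbb Eu\le e^{-\Lambda}$. Then, uniformly in $u$ as $N\to\infty$,*
$$\frac1N\sum_{l=0}^{N-1}\big\|\mathbb E[u\mid X_1,\dots,X_l]\big\|_2^2\le\frac{2\,\mathbb Eu}{\Lambda}+o(1).$$

*Proof of Theorem 4.* By continuity we may assume $\tau>\kappa(S)$, so that $\delta_j(S)\le\tau/\sqrt j$ for large $j$. We work along a sequence of $n$ attaining $\underline\kappa(r)$. The claimed bound is at most $1/7$, so we may assume $\sqrt n\,\delta_n(r)\le1/4$.

Fix $a,V,W$, and let $\mu=\mathbb E|\Delta_a^{VW}|$. Lemma 3 gives $\mu\le n^{-1/2}$. Regard $P$ as $(X_1,\dots,X_{n-1})$, and for $1\le j\le n$ put
$$\Delta_j=\mathbb E[\Delta_a^{VW}\mid X_1,\dots,X_{n-j}].$$
By anonymity, the $(n-j+1)$th increment of the Doob martingale of $f_a$ has second moment $\frac12\mathbb E_{V,W}\|\Delta_j\|_2^2$. Therefore
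$$\operatorname{Var}f_a=\tfrac12\,\mathbb E_{V,W}\sum_{j=1}^n\|\Delta_j\|_2^2.\tag{3}$$
Once $n-j$ votes are fixed, $f_a$ is the indicator of an event about the tally of the other $j$ votes. Hence
$$\|\Delta_j\|_\infty\le\delta_j(S),\qquad\|\Delta_j\|_1\le\mu.\tag{4}$$

Set $\Lambda=1+\ln\tau$, $s=1/(9\Lambda)$, $J=\lceil sn\rceil$ and $R=\tau/\sqrt{sn}$. By (4),
$$\sum_{j\le J}\|\Delta_j\|_2^2\le\mu\big(2\tau\sqrt{sn}+O(1)\big)=\tfrac23\mu\tau\sqrt{n/\Lambda}+o(1).$$

For large $n$, the function $u=|\Delta_J|/R$ takes values in $[0,1]$ and is symmetric in its $n-J$ arguments. Its mean is at most $\mu/R\le\sqrt s/\tau\le e^{-\Lambda}$. For $j>J$ we have $|\Delta_j|\le R\,\mathbb E[u\mid X_1,\dots,X_{n-j}]$. Since $nR^2$ is constant, Lemma 4 gives
$$\sum_{j>J}\|\Delta_j\|_2^2\le nR^2\Big(\frac{2\mu}{R\Lambda}+o(1)\Big)=6\mu\tau\sqrt{n/\Lambda}+o(1).$$

Insert both estimates in (3) and sum over $a$. The quantity $\frac12\sum_a\mathbb E_{V,W}\,\mu$ is the probability in part 2 of Lemma 3. Thus
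$$\sum_a\operatorname{Var}f_a\le7\tau\sqrt{n/\Lambda}\cdot A\,\delta_n(r)+o(1).\qquad\square$$

By Lemma 1, a symmetric tally allows $\tau=\sqrt K$.

**Corollary 1 (Privacy needs counters).** *A fair rule that satisfies participation and is computed from a symmetric tally with $K$ counters has $\underline\kappa(r)\ge\frac1{20A}\sqrt{\ln K/K}$.*

For example, consider any nonconstant positional scoring rule with integer scores and a fixed tie-breaking order. It has $\underline\kappa\ge\frac1{80}\sqrt{\ln m/m}$.

Participation cannot be dropped from Theorem 4. Let the parity of the number of voters preferring $a$ to $b$ decide between two other candidates. This rule is monotone and has $\beta=1/2$, yet $\delta_n=0$ for $n\ge2$.

## 4 The Most Private Mechanisms: Rules with Participation

Let $e_D$ be the expected maximum of $D$ independent standard Gaussians. Recall that $e_D\le\sqrt{2\ln D}$ and $e_D\sim\sqrt{2\ln D}$.

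The rule $\mathrm{Mod}_k$ finds the most frequent ordered list of top $k$ candidates, breaking ties by a fixed order on lists, and elects its first member. Thus $\mathrm{Mod}_1$ is plurality, and $\mathrm{Mod}_m$ elects the top of the modal ranking [3].

**Theorem 5 (Modal rules).** *Let $D=m!/(m-k)!$. The rule $\mathrm{Mod}_k$ is conical, is neutral up to ties and satisfies participation. Moreover,*
$$\kappa(\mathrm{Mod}_k)=\frac{e_D\sqrt D}{D-1}.$$
*Every fair rule $r$ satisfying participation has $\underline\kappa(r)\ge\kappa(\mathrm{Mod}_m)/(29m)$.*

*Proof.* The first two properties are immediate. Adding a vote either leaves the modal list unchanged or replaces it by that vote's list, so participation holds.

By symmetry, $\mathbb E[\xi_T1\{U\text{ is modal}\}]$ equals $e_D/D$ if $T=U$, and $-e_D/(D(D-1))$ otherwise. Hence
$$c[f_a](V)-c[f_a](W)=\frac{e_D\sqrt D}{D-1}\big(1\{V(a)=1\}-1\{W(a)=1\}\big),$$
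and Lemma 2 gives the formula. The last claim follows from Corollary 1 with $K=d$, because $20\sqrt2\,(m-1)d/(d-1)\le29m$. □

Modal ranking is not monotone, since raising the winner in one vote can create a new modal ranking headed by someone else. Counting unordered sets repairs this.

**Definition 3 (Lexicographic approval).** Let $1\le k\le m/2$ and $D=\binom mk$. For each $k$-set $T$, let $N(T)$ be the number of votes with $\mathrm{Top}_k=T$. The rule $\mathrm{Lex}_k$ elects the candidate $a$ maximizing
$$s_a=\sum_{T\ni a}(D+1)^{N(T)},$$
with ties broken by a fixed order on candidates.

This applies the lexicographic excellence order of [2] to the $k$-sets ranked by frequency. When the counts are distinct, it has a simple description. Start with all candidates, and go through the sets from most to least frequent. Whenever a set meets the current survivors, keep only the survivors inside it.

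**Theorem 6 (Exponentially private monotone rules).** *The rule $\mathrm{Lex}_k$ is conical, neutral up to ties and monotone, and it satisfies participation. With $\ell=\ln m/\ln(m/k)$,*
$$\frac1{80}\sqrt{\frac{\ln D}D}\ \le\ \kappa(\mathrm{Lex}_k)\ \le\ 32\,\ell\sqrt{\frac{2\ln D}D}.$$

Note that $\ell\le2$ for $k\le\sqrt m$, and that $\ell\le\log_2m$ always.

*Proof.* **Axioms.** The base exceeds $D$, so the sign of $s_a-s_b$ depends only on the weak order of the counts. Hence the rule is conical. The elimination procedure shows that it is neutral up to ties.

Adding a vote with top set $T$ raises the scores of all members of $T$ by the same amount and changes no other score. The winner therefore stays, or moves from outside $T$ into $T$. This gives participation.

Raising $a$ by one place either changes no count, or replaces a top set $B\cup\{b\}$ by $B\cup\{a\}$. In the second case there are $x,y>0$ such that $a$ gains $x$, the members of $B$ gain $x-y$, $b$ gains $-y$, and all others gain $0$. This gives monotonicity.

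The lower bound is now Corollary 1.

**Reduction.** Use the Gaussian counts $\xi$ of Lemma 2, and let $w$ be the winner. By symmetry, $c[f_a](V)$ takes one value $z$ when $a\in\mathrm{Top}_k(V)$ and one other value otherwise. Since $\sum_ac[f_a](V)=0$, the other value is $-kz/(m-k)$. Therefore
$$\kappa\le\frac{km}{m-k}|z|\le2k|z|=\frac2{\sqrt D}\Big|\mathbb E\sum_T\xi_T1\{w\in T\}\Big|.$$
List the sets as $T_1,\dots,T_D$ in decreasing order of $\xi_T$. This list is uniform and independent of the order statistics. The means of the order statistics sum to zero and are at most $e_D$ in absolute value. With $p_i=\Pr(w\in T_i)$, we get
$$\kappa\le\frac{2e_D}{\sqrt D}\sum_i|p_i-k/m|.\tag{5}$$

**Stopping.** Let $t$ be the first step at which one survivor remains. Call a step a *hit* if its set meets the survivors, or equivalently if its set contains $w$. Let $Q$ be the number of hits up to time $t$.

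Condition on $T_1,\dots,T_t$, and consider the numbers $\Pr(w\in T_i\mid T_1,\dots,T_t)-k/m$. They sum to zero, and those with $i>t$ are all equal. The absolute values of those with $i\le t$ sum to at most $Q+tk/m$. Hence
$$\sum_i|p_i-k/m|\le2\,\mathbb E[Q+tk/m].$$

Generate the list by drawing independent uniform $k$-sets and discarding repeats. A repeated set never changes the survivors. So the corresponding quantities $Q',t'$ for the process with repeats satisfy $Q\le Q'$ and $t\le t'$. Each independent draw is a hit with probability at least $k/m$, so $\mathbb EQ'\ge(k/m)\,\mathbb Et'$. The sum in (5) is thus at most $4\,\mathbb EQ'$.

**Counting hits.** Suppose there are $v$ survivors, listed in a fixed order. Given that the $i$th is the first to lie in the drawn set, the expected number of further survivors in the set is
$$(v-i)\frac{k-1}{m-i}\le(v-1)\frac km.$$
So after $h$ hits, the expected number of survivors beyond the first is at most $m(k/m)^h$. Therefore
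$$\mathbb EQ'\le\sum_{h\ge0}\min\{1,m(k/m)^h\}\le\lceil\ell\rceil+2\le4\ell.$$
Substituting in (5) finishes the proof. □

The *choice tally* counts, for each set $B$ of candidates and each $a\in B$, the votes whose favorite in $B$ is $a$. It is the score vector of STV in [11], and it also determines all positional scores and pairwise margins.

**Corollary 2.** *Among fair, monotone rules that satisfy participation and are computed from the choice tally, the infimum of $\underline\kappa$ lies between $2^{-m/2}/80$ and $O(m^{3/4}\log m)\,2^{-m/2}$.*

*Proof.* For the lower bound, use Corollary 1 with $K=m2^{m-1}$. By Möbius inversion, the choice tally determines how many votes place exactly a given set above a given candidate. It therefore determines every $N(T)$. Now use Theorem 6 with $k=\lfloor m/2\rfloor$ and $D=\Theta(2^m/\sqrt m)$. □

## 5 The Most Private Mechanisms: Condorcet Rules

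The lower bound in this section also covers randomized and non-anonymous mechanisms. For these, $f_a(X)$ is the probability of announcing $a$. Monotonicity means that raising $a$ never decreases $f_a$. Condorcet consistency means that $f_a=1$ on the event $C_a$ that $a$ is the Condorcet winner.

Let $\mathrm{CLex}$ elect the Condorcet winner if there is one, and the winner of $\mathrm{Lex}_{\lfloor m/2\rfloor}$ otherwise. Let $\varphi$ be the standard Gaussian density, and let $Y$ be the maximum of $m-1$ independent standard Gaussians. Put
$$\alpha=\frac{\sum_{j=1}^m|m+1-2j|}{m(m-1)},\qquad\Gamma_m=\frac{\sqrt3\,\alpha m}{\sqrt{2\pi}}\,\mathbb Ee^{-Y^2}.$$
We assume $m\ge7$, so that $1/2<\alpha\le4/7$. Also $\alpha\to1/2$ as $m\to\infty$.

**Theorem 7 (Optimal privacy of Condorcet rules).** *We have $\Gamma_m\sim\sqrt{24\pi}\,\ln m/m$, and the following hold.*

1. *Every monotone Condorcet-consistent mechanism has $\underline\kappa\ge\Gamma_m-O(m^{-11/10}\ln m)$.*
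2. *The rule $\mathrm{CLex}$ is conical, neutral up to ties, monotone and Condorcet-consistent. It has $\kappa\le\Gamma_m+e^{-\Omega(m)}$.*

The quantity $\Gamma_m$ is the leakage contributed by the profiles that have a Condorcet winner. For large $m$ most profiles have none, so one might hope to use them to cancel this leakage. Part 1 shows that monotonicity prevents almost all such cancellation.

*Proof of the asymptotics and of part 1.* Appendix D shows that, for fixed $p>0$,
$$\mathbb E\varphi(Y)^p\sim\Big(\frac{\sqrt{2\ln m}}m\Big)^p\int_0^\infty x^pe^{-x}\,dx.\tag{6}$$
Thus $\mathbb Ee^{-Y^2}=2\pi\,\mathbb E\varphi(Y)^2\sim8\pi\ln m/m^2$, which gives the asymptotics of $\Gamma_m$.

**The observer's test.** Let $h_a(V)=\operatorname{sign}(m+1-2V(a))$. In the definition of $\delta_n$, take $W=\bar V$ and $\mathcal S=\mathrm{Top}_{\lfloor m/2\rfloor}(V)$. Averaging over $V$ and $i$ gives
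$$\sqrt n\,\delta_n\ge\sum_a\mathbb E\Big[f_a\cdot n^{-1/2}\sum_ih_a(X_i)\Big].\tag{7}$$

**A monotone chain.** Fix $a$ and sample $X$ as follows. For each voter draw a uniform order, in which $a$ has some position $j$. Form two votes by placing $a$ at position $j$ and at position $m+1-j$, keeping the order of the others. Call the vote with $a$ higher $X_i^+$ and the other $X_i^-$. They coincide if $j$ is the middle position. Also draw a uniform ordering of the voters, and let $\omega$ denote all these choices.

Independently draw $t\sim\mathrm{Bin}(n,1/2)$. The first $t$ voters in the ordering receive the sign $\epsilon_i=+1$ and the rest receive $\epsilon_i=-1$. Voter $i$ casts $X_i^{\epsilon_i}$.

The resulting votes are independent and uniform, and $\mathbb E[\epsilon_i\mid X]=h_a(X_i)$. With $H=(2t-n)/\sqrt n$, the term for $a$ in (7) is therefore $\mathbb E[Hf_a]$.

Given $\omega$, the function $f_a$ is nondecreasing in $t$, and $C_a$ is a final segment of values of $t$. Put $\psi=\mathbb E[H1_{C_a}\mid\omega]\ge0$ and $\bar f=\mathbb E[f_a\mid\omega]$. We claim that
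$$\mathbb E[Hf_a\mid\omega]\ge\psi\,(1-\bar f).$$
This is trivial if $C_a$ contains every $t$. Otherwise, apply Chebyshev's association inequality on $C_a^c$ to the nonincreasing functions $-H$ and $1-f_a$:
$$\mathbb E[Hf_a\mid\omega]=\mathbb E[(-H)(1-f_a)1_{C_a^c}\mid\omega]\ge\frac{\psi\,(1-\bar f)}{\Pr(C_a^c\mid\omega)}\ge\psi\,(1-\bar f).$$
Taking expectations and using Cauchy–Schwarz, we get
$$\mathbb E[Hf_a]\ge\mathbb E\psi-\|\psi\|_2\sqrt{\mathbb Ef_a}.\tag{8}$$
The law of $\psi$ depends neither on the mechanism nor on $a$.

**The moments of $\psi$.** Let $\chi_{ab}(V)=\pm1$ according to whether $V$ ranks $a$ above $b$. Put $M_b=n^{-1/2}\sum_i\chi_{ab}(X_i)$ for $b\ne a$. These margins have variance $1$, pairwise covariance $1/3$, and covariance $\alpha$ with $H$. The Gaussian limit of $(H,(M_b)_b)$ can therefore be written as
$$M_b=\alpha H+\gamma U-\sqrt{2/3}\,Y_b,\qquad\gamma^2=\tfrac13-\alpha^2>0,$$
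with $H,U,Y_b$ independent standard Gaussians. In the limit, $C_a=\{H>\theta\}$, where $\theta=(\sqrt{2/3}\,Y-\gamma U)/\alpha$ and $Y=\max_bY_b$. Hence $\mathbb E\psi\to\mathbb E\varphi(\theta)$.

For the second moment, take an independent copy $t'$ of $t$ with the same $\omega$, and mark the resulting quantities by primes. Then $\mathbb E\psi^2=\mathbb E[HH'1_{C_a}1_{C_a'}]$. Passing from $t$ to $t'$ switches $|t-t'|$ voters, a number of order $\sqrt n$ in probability. Their differences $\chi_{ab}(X_i^+)-\chi_{ab}(X_i^-)$ are independent and bounded, with mean $2\alpha$. So $M_b'-M_b-\alpha(H'-H)\to0$ in probability, and in the limit $C_a'=\{H'>\theta\}$. Since $HH'$ is bounded in $L^2$, we obtain $\mathbb E\psi^2\to\mathbb E\varphi(\theta)^2$.

Now integrate out $U$ using
$$\mathbb Ee^{-c(y-\gamma U)^2}=(1+2c\gamma^2)^{-1/2}\exp\Big(-\frac{cy^2}{1+2c\gamma^2}\Big).$$
The choice $c=1/(2\alpha^2)$ gives $\mathbb E\varphi(\theta)=\Gamma_m/m$. For the choice $c=1/\alpha^2$, note that $\alpha^2+2\gamma^2=\frac23-\alpha^2\le\frac5{12}$. Together with (6), this gives
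$$\mathbb E\varphi(\theta)^2\le\mathbb Ee^{-8Y^2/5}=O\big(m^{-16/5}(\ln m)^{8/5}\big).$$

Finally, sum (8) over $a$ and use $\sum_a\sqrt{\mathbb Ef_a}\le\sqrt m$. By (7),
$$\underline\kappa\ge\Gamma_m-O\big(m^{1/2-8/5}(\ln m)^{4/5}\big).\qquad\square$$

Part 2 holds because the winner of $\mathrm{Lex}_{\lfloor m/2\rfloor}$ is almost independent of the margins and the position counts. The full proof is in Appendix D.

## 6 Concrete Values of the Privacy Parameters

For $m=3$ and $n<50$, Liu et al. fit the leakage to $1/\sqrt{an+b}$. Their coefficient $a$ thus estimates $1/\kappa^2$, and larger values mean more privacy. Table 1 compares their fits with the limits from Lemma 1 and Theorem 5. For Borda scores we use $\dim\mathcal E=2$ and $q_{\bar V}=-q_V$.

| Observable | Exact $1/\kappa^2$ | Fit in [11] |
|---|---|---|
| Histogram (STV score) | $\pi/6\approx0.524$ | 0.5226 |
| Borda scores | $\pi/4\approx0.785$ | 0.7857 |
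| Plurality scores | $\pi/3\approx1.047$ | 1.047 |
| Plurality winner | $16\pi/27\approx1.862$ | 1.717 |
| Modal ranking winner | $25/(6e_6^2)\approx2.59$ | not studied |

**Table 1.** Limiting privacy parameters for three candidates.

The trade-off is already visible here. Modal ranking needs the least private tally in the table, and its winner is more private than that of plurality.

## A Related Literature

**Voting privacy.** The closest work is [11], which supplies our privacy measure and the comparison of winners with scores. Its theorems give the order in $n$ for fixed $m$. Similar measures are used to quantify the benefit of hiding the tally in cryptographic voting [8]. Work on differentially private voting studies the cost of noise in terms of axioms [9,10] or margins of victory [5]. We know of no earlier result that bounds the winner's leakage from below in terms of the tally's, or that optimizes noiseless leakage as a function of $m$.

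**Influences.** The probability that voters are pivotal under given rules is studied in [14,16]. Theorem 4 is a relative of the Kahn–Kalai–Linial theorem [6] and of its Gaussian version [7], where a square root of a logarithm also appears. Our proof adapts the scheme of Cordero-Erausquin and Ledoux [4], which combines a uniform gradient bound with hypercontractivity. Here the privacy of the tally supplies the gradient bound, and Lemma 3 converts influence into leakage.

**Rules.** Modal ranking [3] was introduced for its robustness to noise. Lexicographic excellence [2] was introduced to rank individuals from a ranking of groups. The equicorrelated Gaussian description of Condorcet winners, and estimates like (6), are classical; see [12].

## B Preliminaries (Cont'd)

Let $N$ be the histogram of $X$, and put $Z_n(u)=n^{-1/2}\sum_iu(X_i)$. Both proofs use the identity
$$\Pr(N=x\mid X_i=V)=\Pr(N=x)\,\frac{d\,x_V}{n}.\tag{9}$$

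*Proof of Lemma 1.* Put $u=d(1_{\{V\}}-1_{\{W\}})$. By (9), the statistical distance between the laws of $S(X)$ given $X_i=V$ and given $X_i=W$ is
$$\frac1{2\sqrt n}\,\mathbb E\big|\mathbb E[Z_n(u)\mid S(X)]\big|.$$
Write $u=(q_V-q_W)+y$. The variable $Z_n(q_V-q_W)$ is a function of $S(X)$, and its mean absolute value tends to $\sqrt{2/\pi}\,\|q_V-q_W\|_2$. It remains to show that $\mathbb E[FZ_n(y)]\to0$ uniformly over functions $F$ of the tally with $|F|\le1$.

Since $S$ is integral, $y$ is rational, and after scaling we may take it to be integral. It satisfies $\sum_Uy_U=0$ and $\sum_Uy_US(U)=0$. Shifting a histogram by $y$ therefore preserves both $n$ and the tally.

Call $x$ *typical* if $\|x-(n/d)\mathbf 1\|_\infty\le n^{0.6}$. For typical $x$,
$$\lambda(x):=\frac{\Pr(N=x+y)}{\Pr(N=x)}=\prod_U\frac{x_U!}{(x_U+y_U)!}=1-\frac dn\sum_Uy_Ux_U+O(n^{-0.8}).$$
Because $F$ is invariant under the shift,
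$$\mathbb E[F\lambda(N)1\{N\text{ typical}\}]=\mathbb E[F1\{N-y\text{ typical}\}].$$
Both typicality events fail with superpolynomially small probability. Hence $dn^{-1/2}\,\mathbb E[FZ_n(y)]=O(n^{-0.8})$, as required.

If $(v_i)$ is an orthonormal basis of $\mathcal E$, then $\|q_V\|_2^2=\sum_iv_i(V)^2$, whose average over $V$ is $\dim\mathcal E\le K$. For a symmetric tally this quantity does not depend on $V$. For class counts, $q_V$ is $D$ times the indicator of the class of $V$, minus $1$. So $\|q_V-q_W\|_2^2=2D$ for votes in different classes. □

*Proof of Lemma 2.* Put $G^{(n)}=\sqrt{d/n}\,(N-(n/d)\mathbf 1)$. This vector converges in law to the projection of $G$ onto $\mathbf 1^\perp$. By (9),
$$\sqrt n\,\big[\Pr(r=a\mid X_i=V)-\Pr(r=a\mid X_i=W)\big]=\sqrt d\,\mathbb E\big[f_a(G^{(n)})(G^{(n)}_V-G^{(n)}_W)\big].$$
The integrand is invariant under adding multiples of $\mathbf 1$, almost everywhere continuous, and bounded in $L^2$. So the right side tends to $c[f_a](V)-c[f_a](W)$. The last claim follows from $\mathbb E[G_V\mid\xi]=\sqrt{D/d}\,\xi_T$. □

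## C The Trade-off Between Winner and Tally (Cont'd)

Let $w_k$ be the squared norm of the degree-$k$ part of the Efron–Stein decomposition of $u$, and put $\mathrm{Stab}_\rho(u)=\sum_k\rho^kw_k$. The noise operator $T_\sigma$ multiplies the degree-$k$ part by $\sigma^k$. The influence of coordinate $i$ is $\mathbb E\operatorname{Var}_{X_i}u$.

We use [13, Theorem 4.4]. Fix the finite uniform space $\mathcal L$ and $0\le\rho<1$, and let $u:\mathcal L^N\to[0,1]$ have mean $\mu$. The theorem bounds $\mathrm{Stab}_\rho(u)$ by the stability of a Gaussian half-space of measure $\mu$, plus an error that tends to zero uniformly with the largest influence. By Gaussian hypercontractivity, the half-space has stability at most $\mu^{2/(1+\rho)}$.

*Proof of Lemma 4.* By symmetry,
$$\big\|\mathbb E[u\mid X_1,\dots,X_l]\big\|_2^2=\sum_kw_k\binom lk\Big/\binom Nk\le\mathrm{Stab}_{l/N}(u).$$
Stability is nondecreasing in $\rho$, so the average in the lemma is at most $\int_0^1\mathrm{Stab}_\rho(u)\,d\rho$.

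Fix $\rho<\sigma^2<1$. The function $T_\sigma u$ has values in $[0,1]$ and mean $\mu=\mathbb Eu$. By symmetry, each of its influences is at most $N^{-1}\max_kk\sigma^{2k}$. Apply the cited theorem to $\mathrm{Stab}_\rho(u)=\mathrm{Stab}_{\rho/\sigma^2}(T_\sigma u)$, and then let $\sigma\to1$. For each $\rho<1$, uniformly in $u$, we get
$$\mathrm{Stab}_\rho(u)\le\mu^{2/(1+\rho)}+o(1)\le\mu\,e^{-\Lambda(1-\rho)/2}+o(1).$$
The errors can be taken at most $1$, so we may integrate over $\rho$ by bounded convergence. □

## D Condorcet Rules (Cont'd)

*Proof of (6).* Let $\Phi$ be the standard Gaussian distribution function. Then $B=1-\Phi(Y)$ is the minimum of $m-1$ uniform variables. The density of $mB$ tends to $e^{-x}$ and is at most $e^{-x/3}$.

We have $\varphi(Y)=I(B)$, where $I=\varphi\circ\Phi^{-1}$. The Gaussian tail estimate gives $I(b)\sim b\sqrt{2\ln(1/b)}$ as $b\to0$, and $I(b)=O(b\sqrt{\ln(e/b)})$ on $(0,1)$. Dominated convergence now gives (6). □

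*Proof of Theorem 7, part 2.* Raising $a$ improves no margin of any other candidate, so it cannot make another candidate the Condorcet winner. It also keeps $a$ the Condorcet winner if it was one. Monotonicity thus follows from Theorem 6, and the other listed properties are immediate.

We work in the Gaussian model, with $k=\lfloor m/2\rfloor$ and $D=\binom mk$. Put $Z(u)=d^{-1/2}\sum_Vu(V)G_V$, so that
$$\mathbb E[FZ(u)]=d^{-1}\sum_Vu(V)\,c[F](V).\tag{10}$$
Let $g_a$ indicate that $\mathrm{Lex}_k$ elects $a$, and let $C_0$ be the event that there is no Condorcet winner. Then
$$f_a=1_{C_a}+\tfrac1m1_{C_0}+F_a,\qquad F_a=\big(g_a-\tfrac1m\big)1_{C_0}.$$
We bound the contribution of each term to the formula of Lemma 2.

**First term.** The event $C_a$ depends only on the variables $Z(\chi_{ab})$, so $c[1_{C_a}]$ lies in the span of the $\chi_{ab}$. By symmetry there is a constant $q$ with
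$$c[1_{C_a}](V)=q\sum_{b\ne a}\chi_{ab}(V)=q\,(m+1-2V(a)).$$
The proof of part 1 gives $\mathbb E[1_{C_a}Z(h_a)]=\lim_n\mathbb E\psi=\Gamma_m/m$. By (10), $q\sum_j|m+1-2j|=\Gamma_m$. Thus $\sum_a|c[1_{C_a}](V)|=\Gamma_m$ for every $V$, and this term contributes at most $\Gamma_m$.

**Second term.** By symmetry $c[1_{C_0}]$ is constant, so this term contributes nothing.

**Third term.** By symmetry, $c[F_a](V)$ depends only on $j=V(a)$. Let $u_j$ be the indicator of the votes with $a$ in position $j$, and put $\Psi(G)=1_{C_0}Z(u_j)$. Then $\|\Psi\|_2\le1$, and (10) gives
$$c[F_a](V)=m\,\mathbb E\big[(g_a-\tfrac1m)\Psi(G)\big].$$
It suffices to show that this expectation is $e^{-\Omega(m)}$ in absolute value.

Let $\mathbf T=(T_1,\dots,T_{2m})$ list the sets with the largest $\xi_T$, in order, and put $\hat g_a=\mathbb E[g_a\mid\mathbf T]$. A uniform $k$-set separates two given candidates with probability at least $1/2$, and two separated candidates cannot both survive. By the comparison with independent draws in Theorem 6, more than one candidate survives $\mathbf T$ with probability at most $m^22^{-2m}$. Hence
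$$\|g_a-\hat g_a\|_2\le m2^{-m}.\tag{11}$$

Draw an independent uniform list $\mathbf T'$ of $2m$ distinct sets. Using only $(\mathbf T,\mathbf T')$, choose a permutation of the $k$-sets that sends $\mathbf T$ to $\mathbf T'$ and moves at most $4m$ sets. Permute the coordinates of $\xi$ accordingly to obtain $\xi'$.

Given $(\mathbf T,\mathbf T')$, the vector $\xi'$ is standard Gaussian conditioned on having top list $\mathbf T'$. So $\xi'$ is standard Gaussian and independent of $\mathbf T$. Define
$$G'_V=G_V+\sqrt{D/d}\,(\xi'_T-\xi_T),\qquad T=\mathrm{Top}_k(V).$$
This replaces $\xi$ by $\xi'$ and keeps the orthogonal component of $G$. Thus $G'$ is standard Gaussian and independent of $\mathbf T$. Since $\mathbb E\hat g_a=1/m$,
$$\mathbb E\big[(\hat g_a-\tfrac1m)\Psi(G')\big]=0.\tag{12}$$

Suppose $\|\xi\|_\infty\le m$. For every $u$ with $|u|\le1$, replacing $G$ by $G'$ then changes $Z(u)$ by at most
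$$D^{-1/2}\|\xi'-\xi\|_1\le\eta:=8m^2/\sqrt D.$$
If in addition every margin satisfies $|Z(\chi_{bc})|>\eta$, then no margin changes sign, and $|\Psi(G)-\Psi(G')|\le\eta$. The probability that either condition fails is at most $p_0=2De^{-m^2/2}+m^2\eta$.

By Cauchy–Schwarz, $\mathbb E|\Psi(G)-\Psi(G')|\le\eta+2\sqrt{p_0}$. Combining this with (11) and (12),
$$\big|\mathbb E[(g_a-\tfrac1m)\Psi(G)]\big|\le m2^{-m}+\eta+2\sqrt{p_0}=e^{-\Omega(m)}.\qquad\square$$
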